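# Equilibrium Planning for Autonomous Driving Under One Hidden Intention Is EXP-Complete: A Refereed Game Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—An interactive planner faces drivers who have hidden intentions and who act strategically. Either difficulty alone can be handled in polynomial space. We prove that the two together make planning complete for exponential time, even at very low accuracy. The hard game has two vehicles, a choice of two speeds per stage, publicly observed actions, and one hidden integer drawn uniformly at the start. It is EXP-complete to tell whether the equilibrium collision probability is close to 0 or close to 1. It is also EXP-hard to find the first action of any approximate Bayesian coarse correlated equilibrium. Inapproximability of this strength was known, by a theorem of Feige and Kilian, for games in which a referee keeps secrets from both players. We show that one player may see everything. The same method proves that games with one hidden choice, one observation and one response are PSPACE-complete to approximate, which answers a question recorded by Gutoski and Wu.

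**Index Terms**—Autonomous driving, game of incomplete information, Bayesian coarse correlated equilibrium, computational complexity, refereed games.

## I. Introduction

An autonomous vehicle must infer the intentions of other drivers from their motion, while those drivers know that they are being watched and move accordingly. Huang, Li, Shen and Ma [1] model this interaction as a multistage Bayesian game. They compute a Bayesian coarse correlated equilibrium (Bayes-CCE) with a parallelizable solver, execute the most likely first action, update the beliefs, and solve again. The game tree grows exponentially with the number of stages, and their planner looks two stages ahead. A later planner [2] avoids the tree by assigning one trajectory to each intention in advance.

This leaves the question of whether the tree can be avoided without changing the game. There are reasons for hope. Intentions are independent, they are drawn once, and motion is public. If the intentions are known, or if the other drivers follow given policies, depth-first search needs only polynomial memory. Moreover, a planner needs only the first action of a coarse equilibrium, at modest accuracy. The theorem that makes general games EXP-hard to approximate [3] does not cover this setting, because it relies on a referee who sends correlated secret questions to both players.

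We answer the question negatively. One hidden intention already produces the full hardness of zero-sum games with imperfect information and perfect recall. The contributions are as follows.

- We construct a game that certifies any exponential-time computation, in which the winner is a deterministic function of the moves and one player sees every move (Theorem 1).
- We embed this game in a two-vehicle merging scenario. Approximating the collision probability is EXP-complete, and finding the first action of an approximate Bayes-CCE is EXP-hard. Unconditionally, deterministic planners need time $2^{L^{\Omega(1)}}$ on inputs of length $L$ (Theorem 2). This persists when the drivers merely compete for the right of way (Corollary 1).
- We show that approximation is PSPACE-complete when a driver selects its intention and the planner responds to a single noisy observation. In the notation of [4], $\mathrm{DIP}(1,2)=\mathrm{PSPACE}$ (Theorem 3).
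- For explicitly listed game trees, we show that a solver running in polylogarithmic parallel time would parallelize every polynomial-time computation (Theorem 4).

## II. Related Works

### A. Planning With Hidden Intentions

Zero-sum games with one informed player and observed actions go back to Aumann and Maschler [5]. One-sided information is also a common restriction in the design of scalable solvers [6]. In driving, [1] uses the Bayes-CCE of Hartline, Syrgkanis and Tardos [7]. The open-loop game in [2] is a potential game when the interaction costs are symmetric. If the other drivers' policies are fixed, planning becomes a partially observable Markov decision problem, whose finite-horizon version is PSPACE-complete [8].

### B. Complexity of Games With Imperfect Information

Koller and Megiddo [9] proved that the value and optimal behavior strategies of a two-player zero-sum game with perfect recall can be computed in time polynomial in the size of the tree. Feigenbaum, Koller and Shor [10] characterized EXP by succinctly described games of this kind.

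The closest earlier work is that of Feige and Kilian [3]. They showed that EXP-hardness survives when one of the players wins with overwhelming probability, and that one round of questions characterizes PSPACE. Kol and Raz [11] gave a trade-off between rounds and communication. These protocols keep secrets from both players. To our knowledge, EXP-hardness with a constant gap was not known when one player is fully informed.

Gutoski and Wu [4, Corollary 2.1] proved $\mathrm{DIP}=\mathrm{PSPACE}$. In the class DIP, a polynomial-time referee finishes talking to one prover before talking to the other. They note that it is unknown whether one message from the first prover, followed by one question and answer with the second, suffices for PSPACE [4, Section 1.3.2].

Peng and Rubinstein [12] gave iteration lower bounds for learning a CCE in three-player games, under an assumption on PPAD. Our bounds are not restricted to learning dynamics, and they hold for two-player zero-sum games.

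### C. Algebraic Proof Systems

Several of our tools are classical. Arithmetization with degree reduction follows Shamir [13] and Shen [14]. Bisecting an arithmetized computation is the approach of [3]. Hiding a query on a random curve goes back to Beaver and Feigenbaum [15], and checking a prover against a secret evaluation appears, for example, in [16]. Opening a random half of some sealed values is the cut-and-choose method [17]. Packing Boolean constraints into one sum is standard for subset-sum games [18].

The new step is to let the informed player supply the secret evaluations and to let its opponent audit them. Nothing then has to be hidden from the informed player.

## III. Problem Statement

Vehicle 1 is called the *ego* and vehicle 2 the *rival*.

**Assumption 1.** The ego has a single type. The rival privately learns its type, or intention, $t$, which is uniform on $\{0,\dots,K-1\}$. Both vehicles observe and remember every action. There are no other chance moves.

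**Definition 1** (Merging game). A merging game consists of integers $K\ge1$ and $x_0$ and a list $(i_h,\beta_h)_{h=1}^H$, where $i_h\in\{1,2\}$ and $\beta_h$ is a nonzero integer. All integers are written in binary, and $L$ denotes the input length. At stage $h$, vehicle $i_h$ chooses one of two speeds, $y_h\in\{0,1\}$, and the longitudinal gap becomes
$$x_h=x_{h-1}+\beta_hy_h .$$
In a final stage, the rival of type $t$ has one available action, a merging maneuver that adds $t$ to the gap. A collision occurs if $x_H+t=0$. A collision has utility $-1$ for the ego and $+1$ for the rival, and otherwise both utilities are $0$.

As in [1], the type determines the available actions. The rival is adversarial, as in worst-case safety analysis. Corollary 1 removes its interest in collisions.

A *plan* specifies a vehicle's action for each of its types and each history. A *strategy* is a distribution over plans. Let $R(\sigma_1,\sigma_2)$ be the collision probability under two strategies, and put
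$$\operatorname{val}(G)=\min_{\sigma_1}\max_{\sigma_2}R(\sigma_1,\sigma_2).$$

**Definition 2** ($\epsilon$-Bayes-CCE [7]). A distribution $\psi$ over pairs of plans, drawn independently of $t$, is an $\epsilon$-Bayes-CCE if no type of either vehicle gains more than $\epsilon$ in expectation by committing to a fixed plan instead.

Let $\psi_1,\psi_2$ be the marginals of $\psi$, and let $R(\psi)$ be its collision probability. Averaging over types and plans gives, for all strategies $\sigma_1,\sigma_2$,
$$R(\psi_1,\sigma_2)-\epsilon\;\le\;R(\psi)\;\le\;R(\sigma_1,\psi_2)+\epsilon. \tag{1}$$

We study two problems.

- **Risk problem:** decide whether $\operatorname{val}(G)\le1/3$ or $\operatorname{val}(G)\ge2/3$, given that one of these holds.
- **Planning problem:** given a game in which the ego moves first, output a first action that has probability at least $1/2$ under some $\tfrac15$-Bayes-CCE.

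The second problem asks for the action that the marginal implementation of [1] would execute.

## IV. Proposed Approach

We encode a computation by a sequence of polynomials, build a game that tests the last polynomial, and embed that game in a merging scenario.

### A. Polynomial Chains

We use the fields $\mathbb F=\mathrm{GF}(2)[X]/(X^{2\cdot3^j}+X^{3^j}+1)$. For every $e\ge1$, this family contains an explicit field with between $2^e$ and $2^{3e}$ elements.

**Definition 3** (Chain). A chain of length $D$ and degree $d$ is a sequence of polynomials $f_0,\dots,f_D$ on $\mathbb F^m$, each of total degree at most $d$, with $f_0=0$ and $f_D(\mathbf 0)\in\{0,1\}$. It comes with maps $w_1,w_2,w_3,g$ such that
$$f_s(x)=g\big(s,x;\,f_{s-1}(w_1(s,x)),\,f_{s-1}(w_2(s,x)),\,f_{s-1}(w_3(s,x))\big) \tag{2}$$
for all $1\le s\le D$ and $x\in\mathbb F^m$. We call $s$ a *level* and $f_D(\mathbf 0)$ the *output*.

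A chain can be lengthened by repeating its last polynomial.

**Lemma 1.**

(a) Fix a deterministic one-tape Turing machine. Given an input of length $n$ and a bound $T\ge n$ on the running time, there is a chain with $m=O(\log T)$, $d=O(m^2)$ and $D=O(mT)$ whose output is the machine's answer. It exists over every field above a constant size in our family. Its maps are computable in time $\mathrm{poly}(n,m,\log|\mathbb F|)$ and workspace $\mathrm{poly}(m,\log|\mathbb F|)$.

(b) Given a quantified 3-CNF formula of size $n$, there is a chain with $m\le n$, $d\le3n$ and $D\le1+n(n+1)$ whose output is its truth value. Its maps are computable in time $\mathrm{poly}(n,\log|\mathbb F|)$.

In both cases $m$, $d$ and $D$ do not depend on $\mathbb F$.

*Proof.* Define the operator
$$(\Lambda_jf)(x)=(1-x_j)\,f(x|_{x_j=0})+x_j\,f(x|_{x_j=1}).$$
It replaces every positive power of $x_j$ by $x_j$. Hence it preserves the values on $\{0,1\}^m$ and does not raise the degree. It has the form (2), and applying $\Lambda_1,\dots,\Lambda_m$ makes a polynomial multilinear.

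(a) After enlarging $T$ by a constant factor, assume that the machine ends at cell $0$, writes a fixed symbol, and stays there in its accepting or rejecting state. Use a cyclic tape of $2^m$ cells, where $m=\lceil\log_2(4T)\rceil$, indexed by $\{0,1\}^m$.

The content of a cell is its symbol, together with the state if the head is there. Identify the possible contents with a constant-size set $\Gamma\subseteq\mathbb F$, so that the accepting and rejecting contents are $1$ and $0$. The next content of a cell is a function of three adjacent contents. Interpolate this function by a polynomial $Q$ of degree at most $3|\Gamma|$.

In characteristic two, binary increment and decrement are the polynomial maps
$$\mathrm{inc}_j(x)=x_j+\prod_{i<j}x_i,\qquad \mathrm{dec}_j(x)=x_j+\prod_{i<j}(1+x_i).$$
Let $C_\tau$ be the multilinear extension of the tape at time $\tau$, and put $f_1=C_0$. This is a constant plus $O(n)$ Lagrange basis terms, so it can be evaluated directly within the stated bounds.

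After $C_\tau$, append the polynomial
$$Q\big(C_\tau(\mathrm{dec}(x)),\,C_\tau(x),\,C_\tau(\mathrm{inc}(x))\big),$$
which has degree at most $3|\Gamma|m^2$. Then apply $\Lambda_1,\dots,\Lambda_m$, one per level. The result is multilinear and agrees with the next tape on $\{0,1\}^m$, so it is $C_{\tau+1}$. At level $D=1+(m+1)T$ we reach $C_T$, and $C_T(\mathbf 0)$ is the answer. The operation at each level $s\ge2$ is determined by $s$ modulo $m+1$.

(b) Let $f_1$ be the product of the polynomials of degree at most three that represent the clauses. For $j=m,\dots,1$, apply $\Lambda_1,\dots,\Lambda_m$ and then eliminate the quantifier of $x_j$. A universal quantifier replaces $f$ by $f|_{x_j=0}\,f|_{x_j=1}$. An existential quantifier replaces it by $1-(1-f|_{x_j=0})(1-f|_{x_j=1})$. Each step has the form (2), all degrees are at most $3n$, and the last polynomial is the truth value. ∎

### B. Dispute Game With Sealed Records

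Fix a chain and an integer $\kappa\ge1$. Choose
$$\delta=2^{-\kappa},\qquad k=\kappa+\lceil\log_2D\rceil,\qquad|\mathbb F|\ge2^{k+3}dk^2, \tag{3}$$
so that $D2^{-k}\le\delta$. Fix distinct elements $\alpha_1,\dots,\alpha_{3k}\in\mathbb F$.

A *record* of level $s$ is a pair $(a,v)\in\mathbb F^m\times\mathbb F$. It is *true* if $v=f_s(a)$. A *curve* is a map $\mathbb F\to\mathbb F^m$ whose coordinates are polynomials.

**Lemma 2.**

(a) Fix $k$ pairs of records, and select one record from each pair uniformly and independently. The probability that all selected records are true and all the others are false is at most $2^{-k}$.

(b) Fix $J\le3k$, points $p_1,\dots,p_J\in\mathbb F^m$, and a polynomial $f$ of degree at most $d$. Draw $a_1,\dots,a_k$ independently and uniformly from $\mathbb F^m$. Independently, draw a uniform tuple $\lambda$ of $k$ distinct elements of $\mathbb F\setminus\{\alpha_1,\dots,\alpha_J\}$. Let $\gamma$ be the curve of degree less than $J+k$ with
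$$\gamma(\alpha_j)=p_j,\qquad\gamma(\lambda_i)=a_i .$$
Let $P$ be a univariate polynomial of degree at most $4dk$, chosen as a function of $\gamma$ and of independent randomness. Then
$$\Pr\big[P\ne f\circ\gamma\ \text{ and }\ P(\lambda_i)=f(a_i)\text{ for some }i\big]\le2^{-k}.$$

*Proof.* (a) Every pair must contain exactly one true record, and that record must be selected.

(b) For each fixed $\lambda$, interpolation is a bijection from tuples $(a_1,\dots,a_k)$ to curves of degree less than $J+k$ with $\gamma(\alpha_j)=p_j$. This set of curves does not depend on $\lambda$. Thus $(\gamma,P)$ is independent of $\lambda$.

Condition on $(\gamma,P)$ with $P\ne f\circ\gamma$. The difference $P-f\circ\gamma$ has at most $4dk$ roots. Each $\lambda_i$ is uniform on at least $|\mathbb F|/2$ elements. So some $\lambda_i$ is a root with probability at most $8dk^2/|\mathbb F|\le2^{-k}$. ∎

Algorithm 1 defines the dispute game. The rival sees every move. The ego sees every move except those that the rival *seals*. All moves are bit strings of fixed length. The winner is determined at the end from all moves, including the sealed ones. If any rule was broken, the player who broke one first loses.

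**Algorithm 1** Dispute game for a chain whose length $D\ge2$ is a power of two

1. The ego announces a bit $c$. Set $(l,u,z)=(0,D,\mathbf 0)$. The ego's *claim* is always that $f_u(z)=c$.
2. While $u-l>1$, put $s=(l+u)/2$ and play the following round.
   - The rival seals $k$ pairs of records of level $s$.
   - The ego selects one position in each pair.
   - The rival publishes the selected records. The other $k$ records are the *anchors* of level $s$.
   - The ego either *accepts*, and then $l\leftarrow s$, or *objects*. To object, it names one of these published records $(a,v)$ and a value $c'\ne v$. Then $(u,z,c)\leftarrow(s,a,c')$.
3. If $l=0$, the ego wins exactly when $c=g(1,z;0,0,0)$, and the remaining moves are ignored.
4. Otherwise, let $(a_i,v_i)_{i=1}^k$ be the anchors of level $l$. The rival seals distinct $\lambda_1,\dots,\lambda_k\notin\{\alpha_1,\alpha_2,\alpha_3\}$. It publishes the curve $\gamma$ of degree at most $k+2$ with $\gamma(\alpha_j)=w_j(u,z)$ for $j=1,2,3$ and $\gamma(\lambda_i)=a_i$ for all $i$.
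5. The ego publishes a polynomial $P$ of degree at most $4dk$. It wins exactly when
$$g\big(u,z;P(\alpha_1),P(\alpha_2),P(\alpha_3)\big)=c\quad\text{and}\quad P(\lambda_i)=v_i\text{ for some }i. \tag{4}$$

**Theorem 1.** In the dispute game:

(a) The ego has a strategy that announces the true output and wins with probability at least $1-\delta$ against every strategy of the rival.

(b) The rival has a strategy that wins with probability at least $1-\delta$ against every strategy of the ego that announces the wrong output.

*Proof.* (a) The ego selects positions uniformly at random. If a published record $(a,v)$ of level $s$ is false, it objects with $c'=f_s(a)$. Otherwise it accepts. At the end it publishes $P=f_l\circ\gamma$, which has degree at most $d(k+2)\le4dk$.

Call a round *bad* if all its selected records are true and all its anchors are false. The records are sealed before the selection is drawn. By Lemma 2(a), some round is bad with probability at most $D2^{-k}\le\delta$.

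Suppose no round is bad. If the rival breaks a rule, the ego wins, so suppose it does not. The ego's claim is true initially and after every objection. If $l=0$ at the end, the ego therefore wins in step 3.

Otherwise the ego accepted at level $l$, so the selected records of that level were true. Since that round was not bad, some anchor $(a_i,v_i)$ is true. Hence $P(\lambda_i)=f_l(a_i)=v_i$. The first condition of (4) follows from (2), because $u=l+1$ and the claim is true. The ego wins.

(b) The rival seals only true records, at independent uniform points. It follows the rules and draws $\lambda$ uniformly.

The ego's claim is false initially. A legal objection contradicts a true record, so the claim remains false. If $l=0$ at the end, the rival wins. Otherwise, the choice $P=f_l\circ\gamma$ violates the first condition of (4). The ego can thus win only if $P\ne f_l\circ\gamma$ and $P(\lambda_i)=f_l(a_i)$ for some $i$.

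The ego selects positions without seeing either record of a pair. Before step 4, no public move depends on an unselected record. We may therefore postpone drawing the points of the anchors until step 4. Conditional on the public history up to that step, the level $l$ and the points $w_j(u,z)$ are fixed, and $a_1,\dots,a_k$ are independent and uniform. Lemma 2(b), with $J=3$, bounds the ego's winning probability by $2^{-k}\le\delta$. ∎

**Remark 1.** Theorem 1 and Lemma 1(a) give every language in EXP a refereed game with a deterministic polynomial-time referee and one fully informed player. This strengthens the EXP theorem of [3].

### C. Embedding in a Merging Game

Write the dispute game as a fixed sequence $y$ of binary moves, $b$ of which are sealed. Let $C$ be a Boolean circuit with $C(y)=1$ exactly when the rival wins.

We first replace the seals by a hidden intention. In the *padded game*, the rival has a uniform type $t\in\{0,1\}^b$ and all moves are public. The rival wins when $C(y\oplus t)=1$, where $y\oplus t$ adds $t_j$ modulo two to the $j$th sealed position. In this game, $R$ denotes the probability that the rival wins.

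**Lemma 3.** From $C$ and the order of moves, one can construct a merging game in polynomial time. Both this game and the padded game begin with the ego's announcement $c$, and both have strategies $\sigma_1^*,\sigma_2^*$ with the following properties. The strategy $\sigma_1^*$ announces $f_D(\mathbf 0)$, and for all $\sigma_1,\sigma_2$,
$$R(\sigma_1^*,\sigma_2)\le\delta,\qquad R(\sigma_1,\sigma_2^*)\ge(1-\delta)\Pr_{\sigma_1}[c\ne f_D(\mathbf 0)]. \tag{5}$$

*Proof.* Consider the padded game first. Let $\sigma_1^*$ follow Theorem 1(a) and ignore the sealed positions. A fixed type $t$ and a plan of the rival define a strategy in the dispute game, with moves $y\oplus t$. This proves the first inequality, for each type separately.

Let $\sigma_2^*$ follow Theorem 1(b), adding $t_j$ to the $j$th sealed bit before playing it. Each $t_j$ is used once. The played bit is therefore uniform, conditional on the earlier public history and on all coins of the strategy in Theorem 1(b). The ego could generate such bits itself. Thus $\sigma_1$ induces a strategy in the dispute game with the same announcement and the same winning probability. This proves the second inequality.

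For the merging game, put $K=2^b$ and identify $t$ with $\sum_j2^{j-1}t_j$. Take a NAND circuit with $N$ gates that computes $C(y\oplus t')$ from $y$ and $t'\in\{0,1\}^b$. By adding unused gates, assume that every input feeds a gate. After the moves $y$, let the rival play the bits of $t'$, followed by two bits $o_q,e_q$ for each gate $q$. If gate $q$ has input variables $p_q,p'_q$, put
$$E_q=p_q+p'_q+2o_q-e_q-2 .$$
Some choice of $e_q$ makes $E_q=0$ exactly when $o_q=\mathrm{NAND}(p_q,p_q')$. Also put
$$E_0=t-\sum_j2^{j-1}t'_j,\qquad E_{N+1}=o_{\rm out}-1,\qquad E=E_0+2^b\sum_{q=1}^{N+1}4^{q-1}E_q .$$

We have $|E_0|<2^b$ and $|E_q|\le3$ for $q\ge1$. Reducing first modulo $2^b$ and then repeatedly modulo $4$ shows that $E=0$ exactly when $E_0,\dots,E_{N+1}$ all vanish. Hence the rival can choose the added moves to make $E=0$ if and only if $C(y\oplus t)=1$.

Finally, $E-t$ is an affine function of the binary moves, with integer coefficients of polynomial length. Take its constant term as $x_0$ and its coefficients as the $\beta_h$, so that $x_H+t=E$. These coefficients are nonzero. Those of $y$ and $o_q$ are positive, those of $e_q$ are negative, and that of $t'_j$ equals $-2^{j-1}$ modulo $2^b$.

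The ego has no move after $y$. Extend $\sigma_2^*$ by completing to a collision whenever this is possible. Both inequalities in (5) then carry over. ∎

**Remark 2.** The first inequality in (5) holds for every type. Lemma 3 therefore remains true if the rival selects its own intention, as vehicles do in [1], since it can select uniformly at random.

## V. Complexity Results

### A. Case I: Ramp Merging

**Theorem 2.** Let $A\in\mathrm{EXP}$ and let $\kappa$ be a polynomial with positive integer values. From an input $\xi$, one can construct in polynomial time merging games $G_\xi$ and $G'_\xi$ with the following properties, where $\delta=2^{-\kappa(|\xi|)}$.

(a) If $\xi\in A$, then $\operatorname{val}(G'_\xi)\le\delta$. Otherwise $\operatorname{val}(G'_\xi)\ge1-\delta$.

(b) We have $\operatorname{val}(G_\xi)\le\delta$. In every $\epsilon$-Bayes-CCE of $G_\xi$, the ego's first action differs from $\mathbf 1\{\xi\in A\}$ with probability at most $(\delta+2\epsilon)/(1-\delta)$.

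Consequently, the risk problem is EXP-complete, and the planning problem is EXP-hard and solvable in exponential time. For some constant $\theta>0$, no deterministic algorithm solves either problem in time $O(2^{L^\theta})$.

*Proof.* Apply Lemma 1(a) with $T=2^{\mathrm{poly}(|\xi|)}$, lengthen the chain to a power of two, and choose the parameters by (3). Then $m$, $d$, $k$, $\log D$ and $\log|\mathbb F|$ are polynomial in $|\xi|$. The dispute game has $\log_2D$ rounds of polynomial length, and its winner is computable in polynomial time. Let $G_\xi$ be the merging game of Lemma 3.

Obtain $G'_\xi$ by fixing the first action to $1$ and absorbing it into $x_0$. If $\xi\in A$, the strategy $\sigma_1^*$ remains available. Otherwise the fixed announcement is wrong. Thus (5) gives (a).

The bound on $\operatorname{val}(G_\xi)$ also follows from (5). For an $\epsilon$-Bayes-CCE $\psi$, combining (1) and (5) gives
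$$(1-\delta)\Pr_\psi\big[c\ne\mathbf 1\{\xi\in A\}\big]\le R(\psi_1,\sigma_2^*)\le R(\sigma_1^*,\psi_2)+2\epsilon\le\delta+2\epsilon .$$
This proves (b). For $\kappa=5$ and $\epsilon=1/5$, the wrong action has probability below $1/2$. Hence both problems are EXP-hard.

A merging game has perfect recall and a tree of size $O(K2^H)$. By [9], its value and optimal strategies are computable in exponential time. Every type has positive probability, so the product of the optimal strategies is an exact Bayes-CCE. This solves both problems.

Finally, the time hierarchy theorem [19] gives a language $A\in\mathrm{EXP}$ that cannot be decided in time $O(2^n)$. With $\kappa=5$, its games have length $L\le n^a$ for some constant $a$ and all large $n$. Take $\theta=1/(2a)$. ∎

The rival need not seek a collision. Reinterpret $x_H+t=0$ as alignment with a free slot ahead of the ego, and drop the collision utilities. Append two stages. First the rival *cuts in* or *waits*, and then the ego *brakes* or *keeps its speed*. Waiting costs the rival $1$, and braking costs the ego $1$. Two actions are unsafe: cutting in when not aligned, and keeping speed after a cut-in.

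**Corollary 1.** The planning problem remains EXP-hard in each of the following variants.

(a) Unsafe actions are unavailable, and the ego can brake only after a cut-in.

(b) All actions are available, each unsafe action costs both vehicles $2$, and the plans in the equilibrium must follow backward induction in the last two stages.

*Proof.* Let $R$ now denote the probability of a cut-in. In (a), the expected costs of the ego and the rival are $R$ and $1-R$, so (1) holds. Extend $\sigma_2^*$ by cutting in whenever aligned. Then (5) holds as well, and the proof of Theorem 2(b) applies.

In (b), the last two stages have perfect information, because the merging maneuver reveals $t$. Backward induction is strict: the ego brakes exactly after a cut-in, and the rival cuts in exactly when aligned. Extend both $\sigma_1^*$ and $\sigma_2^*$ in this way. The costs are again $R$ and $1-R$, both under the equilibrium and under these two deviations. The same proof applies. ∎

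In variant (b), each cost is an individual term plus a shared safety term. This is the structure that makes the open-loop game a potential game in [2].

### B. Case II: One Observation of a Self-Selected Intention

A *recognition game* is given by two Boolean circuits $S$ and $U$. The rival privately selects a bit string $t$. Chance draws a uniform bit string $\rho$. The ego observes $S(t,\rho)$ and responds with a bit string $r$. The rival wins if $U(t,\rho,r)=1$. Both players may randomize, and the value is the rival's winning probability under optimal play. These are the games that define $\mathrm{DIP}(1,2)$ in [4], with the rival as the first prover.

When $D$ is polynomial, all levels of a chain can be audited at once.

**Algorithm 2** Recognition game for a chain

1. The intention is a list of $k$ pairs of records for each level $s=1,\dots,D-1$.
2. Chance selects one record of each pair, uniformly and independently, as a *test*. The other is an anchor. The tests of level $D$ are $k$ copies of $(\mathbf 0,1)$.
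3. For each $1\le s<D$, chance draws $\lambda_{s,1},\dots,\lambda_{s,k}$ independently and uniformly from $\mathbb F$. If, at some level, these are not distinct or one of them equals some $\alpha_j$, the rival wins.
4. For each $1\le s<D$, form a curve $\gamma_s$ of degree less than $4k$. At $\alpha_1,\dots,\alpha_{3k}$ it passes through the points $w_j(s+1,a)$, where $j=1,2,3$ and $(a,v)$ ranges over the tests of level $s+1$. At $\lambda_{s,i}$ it passes through the point of the $i$th anchor of level $s$.
5. The ego observes the curves and responds with polynomials $P_1,\dots,P_{D-1}$ of degree at most $4dk$. Put $P_0=0$.
6. For $s=1,\dots,D$, stopping at the first verdict:
   - For each test $(a,v)$ of level $s$, evaluate the right side of (2) at $x=a$, using the three corresponding values of $P_{s-1}$ in place of $f_{s-1}$. If a result differs from $v$, the ego wins.
   - If $s=D$, or if $P_s(\lambda_{s,i})$ differs from the value of the $i$th anchor for every $i$, the rival wins.

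**Theorem 3.** Every language in PSPACE reduces in polynomial time to recognition games whose value is at least $1-\delta$ on members and at most $2\delta$ on nonmembers. Here $\delta=2^{-\kappa(n)}$, where $n$ is the input length and $\kappa$ is any polynomial with positive integer values. Hence $\mathrm{DIP}(1,2)=\mathrm{PSPACE}$.

*Proof.* Deciding quantified 3-CNF formulas is PSPACE-complete [20]. Apply Algorithm 2 to the chain of Lemma 1(b), with parameters (3). The resulting circuits have polynomial size.

Suppose the formula is true. The rival chooses true records at independent uniform points, so all tests are true. Condition on the game not ending in step 3. If the ego wins at level $s+1$, then $s\ge1$ and $P_s\ne f_s\circ\gamma_s$. Moreover, $P_s$ matches an anchor, since the scan passed level $s$.

Fix $s$, and condition further on all selections, all tests, and the anchors and parameters $\lambda$ of the other levels. This fixes every curve except $\gamma_s$. The anchor points of level $s$ remain independent and uniform. Lemma 2(b), with $J=3k$, bounds the probability of the event above by $2^{-k}$. Summing over $s$, the ego wins with probability at most $\delta$.

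Suppose the formula is false. The ego responds with $P_s=f_s\circ\gamma_s$. Fix any intention. Step 3 ends the game with probability at most $4Dk^2/|\mathbb F|\le\delta$. Otherwise, the ego wins if the scan reaches level $D$, because the tests of that level are false. The rival can win earlier only at a level where all tests are true and all anchors are false. By Lemma 2(a), this has probability at most $D2^{-k}\le\delta$.

Thus $\mathrm{PSPACE}\subseteq\mathrm{DIP}(1,2)$. The reverse inclusion follows from $\mathrm{DIP}=\mathrm{PSPACE}$ [4, Corollary 2.1]. ∎

### C. Case III: Parallel Solvers on Explicit Trees

The solver of [1] works on the game tree itself. Accordingly, consider zero-sum games with binary moves that satisfy Assumption 1 and are given by a full table of outcomes, indexed by types and move sequences.

**Theorem 4.** Every language in P reduces to the risk problem and to the planning problem for such tables, by a reduction that uses polylogarithmic workspace and has output of quasipolynomial length.

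*Proof.* Apply Lemma 1(a) with $T=\mathrm{poly}(n)$, and take $\kappa=5$. Then $m$, $d$, $k$, $\log D$ and $\log|\mathbb F|$ are polylogarithmic in $n$. So are the number of binary moves and the number of type bits in the padded game. Its table therefore has $2^{\mathrm{polylog}(n)}$ entries. By Lemma 1(a), each entry is computable in polylogarithmic workspace. Lemma 3 gives (5) for the padded game, and correctness follows as in Theorem 2. ∎

Polylogarithmic space can be simulated by uniform circuits of polylogarithmic depth and quasipolynomial size [21]. A solver with polylogarithmic parallel time would therefore give such parallel time for every problem in P, using quasipolynomially many processors.

### D. Comparison

Four natural simplifications of the merging game stay within polynomial space. The arguments are standard, and we include them to locate the source of the hardness.

**Proposition 1.** The value of a merging game can be approximated within $\epsilon$ in space $\mathrm{poly}(K,L,\log(1/\epsilon))$. Space $\mathrm{poly}(L)$ suffices for each of the following tasks:

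(a) computing the least collision probability against a deterministic policy of the rival, given as a circuit in the input;

(b) computing the value when the intention is announced at the start;

(c) deciding whether the value is exactly zero.

*Proof.* Fix a behavior strategy of the rival. For a history $y$, let $\pi_y(t)$ be the product of the probabilities with which type $t$ makes the rival's moves in $y$. At the root, $\pi$ is identically $1$. It is unchanged at a stage of the ego, and it splits as $\pi_y=\pi_{y0}+\pi_{y1}$ at a stage of the rival. Every nonnegative family of this form comes from a strategy.

Give a leaf the value $K^{-1}\sum_t\pi_y(t)\mathbf 1\{x_H+t=0\}$. The ego's best-response risk is obtained by taking minima at its own stages and sums at the rival's stages. In (a), the weights can be recomputed at each leaf, so depth-first evaluation uses polynomial space.

By the minimax theorem, the value of the game results from also maximizing over the split at each stage of the rival. Restrict all weights to multiples of a negative power of two $\eta$. Rounding the splits from the root downward changes every weight by at most $H\eta$, and hence changes the root value by at most $2^HH\eta$. Take the largest such $\eta\le\epsilon/(2^HH)$. Depth-first enumeration of the splits stores $O(H)$ vectors, each of $O(K\log(1/\eta))$ bits.

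For (b), solve the perfect-information game for each $t$ in turn, and average.

For (c), consider a rival that moves uniformly at random. Every plan used by a zero-risk strategy must avoid collision for all types and all moves of this rival. The value is thus zero exactly when the ego can force $-x_H\notin\{0,\dots,K-1\}$. This is a perfect-information game of length $H$. ∎

Unless $\mathrm{PSPACE}=\mathrm{EXP}$, it follows that no polynomial-time transformation can replace an arbitrary merging game by one with polynomially many intentions while preserving its value within $0.49$.

## VI. Conclusion

A single hidden intention, held by a strategic driver whose actions are all visible, makes approximate equilibrium planning complete for exponential time. Passing to a coarse correlated equilibrium, allowing a constant error, and asking only for the first action do not reduce this complexity.

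These are worst-case results. The hard merging games use exponentially many intention values and large integers. Proposition 1 shows that superpolynomially many intentions are necessary, unless $\mathrm{PSPACE}=\mathrm{EXP}$. We have not proved hardness for the particular quadratic costs used in [1]. It also remains open whether, with individual costs plus a shared safety penalty, the hardness of Corollary 1(b) can be obtained without its backward-induction requirement.
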